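# New Q-Newton's method with the exponential map can converge to saddle points for every choice of its parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Euclidean spaces, New Q-Newton's method and its Backtracking version avoid saddle points when their parameters are random. Truong extended this to Riemannian manifolds under a real analyticity condition on the retraction, and left the general case open. We show that the general statement is false in every dimension $k\ge2$, even for the exponential map.

- Any metric containing a flat ball has arbitrarily $C^\infty$-small perturbations for which one smooth cost function defeats all parameters: for each choice of them, both methods converge to a non-degenerate saddle point from a set of positive measure.
- For a suitable complete metric and Morse function on $\mathbb R^k$, New Q-Newton's method does so from an open set whenever its first shift parameter is non-zero.

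Avoidance is restored on all Riemannian manifolds, for $C^3$ cost functions, by adding a random matrix field to the scalar shift. Our main tool is a theorem which realises small prescribed changes in the lengths of a two-parameter family of geodesics in the plane, outside a set of small measure.

## 1. Introduction

This paper is about avoidance of saddle points by Newton-type methods. Let $X$ be a smooth Riemannian manifold of dimension $k$, and let $f:X\to\mathbb R$. A *saddle point* is a critical point whose Hessian is invertible and has eigenvalues of both signs. An algorithm *avoids saddle points* if the initial points from which it converges to one form a set of measure zero.

The usual proof of avoidance, going back to [4, 9] for Gradient Descent, has two halves. The local half says that the points whose orbits stay near a saddle point form a null set. The global half says that preimages of null sets under the iteration are null.

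For New Q-Newton's method on Euclidean spaces, the global half is obtained by choosing the parameters randomly [11, 12]. On manifolds, Truong [10, Theorem 2.21] obtains it for "real analytic-like" retractions. Just before Definition 2.13 of that paper, he leaves open whether global avoidance holds on all Riemannian manifolds. Real analytic retractions are also assumed by Muşat and Boumal [6] in their treatment of Gradient Descent with large steps.

We answer Truong's question in the negative. In particular, the summary statement [10, Theorem 1.2, part 2ii], which does not mention the analyticity condition, needs an additional hypothesis.

### 1.1. Riemannian (Backtracking) New Q-Newton's method

We recall the definitions from [10]. A *strong local retraction* $(r,R)$ provides a $C^1$ map $R$ from an open set $\{(x,v)\in TX:\|v\|<r(x)\}$ to $X$. Each $R_x$ is a diffeomorphism onto its image, with $R_x(0)=x$ and $DR_x(0)=Id$. The function $r$ has a positive lower bound on every compact set. The basic example is $R=\exp$, with $r$ the injectivity radius.

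The *parameters* are a number $\alpha>1$ and distinct real numbers $\delta_0,\dots,\delta_k$. Critical points are left fixed. At any other point $x$, put
$$A_j=\operatorname{Hess}f(x)+\delta_j\|\operatorname{grad}f(x)\|^\alpha Id,\qquad w_j=|A_j|^{-1}\operatorname{grad}f(x),$$
where $|A|=(A^2)^{1/2}$. The next point is $R_x(-\gamma w_j)$, with $j$ and $\gamma$ chosen as follows.

**New Q-Newton's method (NQN).** The index $j$ is the first one for which $A_j$ is invertible. If $\|w_j\|<r(x)/2$, then $\gamma=1$. Otherwise $\gamma$ is taken from a fixed countable subset of $(0,1)$ so that $\gamma\|w_j\|<r(x)/2$.

**Backtracking New Q-Newton's method (BNQN).** The index $j$ is the first one for which all eigenvalues of $A_j$ have absolute value at least $\kappa\|\operatorname{grad}f(x)\|^\alpha$, where $\kappa=\frac12\min_{i\ne i'}|\delta_i-\delta_{i'}|$. The number $\gamma$ is chosen as above and then halved until Armijo's condition holds:
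$$f(R_x(-\gamma w_j))-f(x)\le-\tfrac{\gamma}{3}\langle w_j,\operatorname{grad}f(x)\rangle .$$

### 1.2. The main results

It is easy to defeat one value of the parameters. If $\delta_0=0$ and $f$ is a strictly convex quadratic on an open subset of $\mathbb R^k$, then the step $x-w_0$ sends that subset to a single point, which can be made a saddle point. Random parameters are meant to exclude such accidents. The following example works for all parameters at once.

**Theorem 1.1.** *Let $(X,g_0)$ be a smooth Riemannian manifold of dimension $k\ge2$ containing an open set $O$ isometric to a Euclidean ball. Let $f_0\in C^\infty(X)$ and $\epsilon>0$. There are a smooth metric $g$, as close to $g_0$ as desired in the $C^\infty$ topology, and $f\in C^\infty(X)$, which agree with $g_0$ and $f_0$ outside a compact subset of $O$ and satisfy the following. Here $R$ is the exponential map of $g$, with any admissible $r$.*

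*1) For every choice of the parameters, there are a saddle point $x^*$ of $f$ and a cube $U\subset O$ such that both NQN and BNQN converge to $x^*$ from a subset of $U$ of measure at least $(1-\epsilon)\operatorname{vol}(U)$.*

*2) Suppose that we require 1) only for parameters in a given compact set, and for $r$ bounded below on $O$ by a given positive constant. Then one pair $(x^*,U)$ serves for all of them, and $f$ can be taken to be Morse if $f_0$ is Morse.*

The theorem applies to $\mathbb R^k$ and to flat tori, and every manifold carries a metric $g_0$ to which it applies. Thus the Euclidean guarantee is destroyed by arbitrarily small smooth changes of the metric. If the metric need not be almost flat, we also obtain open sets of initial points.

**Theorem 1.2.** *For every $k\ge2$ there are a complete smooth metric on $\mathbb R^k$ and a smooth Morse function $f$ with compact sublevels satisfying the following. Take $R=\exp$ and let $r$ be the injectivity radius. For every choice of the parameters with $\delta_0\neq0$, NQN converges to a saddle point of $f$ from a non-empty open set.*

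The failure is tied to the use of a scalar shift. Embed $X$ isometrically in $\mathbb R^N$ by Nash's theorem [7], and let $\pi_x$ be the orthogonal projection onto $T_xX$. For a tuple $B=(B_0,\dots,B_N)$ of symmetric $N\times N$ matrices, put
$$P_B(x)=\pi_x\Big(B_0+\sum_{i=1}^Nx_iB_i\Big)\Big|_{T_xX}.$$

**Theorem 1.3.** *Fix a smooth Riemannian manifold, a strong local retraction, a $C^3$ function $f$, and the parameters. Add $\|\operatorname{grad}f\|^\alpha P_B$ to every $A_j$. For almost every $B$, the resulting versions of NQN and BNQN avoid saddle points.*

**Motivation.** On a surface, the steps from all points $x$ with all shifts $\delta$ form a three-parameter family. We want them to land on one curve, while the metric depends on only two variables. For a strictly convex quadratic in a flat region, however, the step with a small shift is a proximal step, and its endpoint depends only on the line along which it moves. So it is enough to adjust the lengths of a two-parameter family of geodesics.

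This adjustment is Theorem 2.1. The closest result we know is due to Burago and Ivanov [2], who realise all small perturbations of the boundary distance function of a simple Finsler metric by Finsler metrics. We need a Riemannian metric, and we give up a small set of geodesics to obtain one. Our proof combines three classical ideas: the Fourier slice theorem [8], the correcting functions of Menshov's theorem on Fourier series [1], and the Nash–Moser iteration [5, 7]. Theorem 1.2 uses Abel's inversion formula, as in the recovery of a potential from its periods [3, §12].

Section 2 proves Theorem 2.1, Section 3 constructs the examples, and Section 4 proves Theorem 1.3.

## 2. Prescribing the lengths of geodesics on a large set

### 2.1. Preliminaries on geodesics

We write $\|u\|_d$ for the $C^d$ norm. For $M\ge1$ we put
$$|u|_{d,M}=\max_{0\le j\le d}M^{-j}\|D^ju\|_\infty .$$
We also write $\langle q\rangle=\sqrt{1+q^2}$.

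Consider the metric $dt^2+e^{2\varphi(t,y)}dy^2$ on $\mathbb R^2$, where $\varphi$ is supported in the strip $-2\le t\le-1$. Let $q$ be the tangent of the angle between a geodesic and $\partial_t$, and let $s$ be arc length. With $t$ as the variable, the geodesic equations are
$$y'=e^{-\varphi}q,\qquad q'=-q\langle q\rangle^2\varphi_t,\qquad s'=\langle q\rangle .$$
Put $z=y-qt$ and $a=s-t\langle q\rangle$. Then
$$z'=(e^{-\varphi}-1)q+tq\langle q\rangle^2\varphi_t,\qquad q'=-q\langle q\rangle^2\varphi_t,\qquad a'=tq^2\langle q\rangle\varphi_t, \tag{1}$$
where $\varphi$ and $\varphi_t$ are evaluated at $(t,z+qt)$.

We identify $\ell=(z,q)$ with the line $y=z+qt$. A geodesic which enters the strip along $\ell$ and crosses it leaves along a line $\Psi_\varphi(\ell)$. Let $D_\varphi(\ell)$ be the total change of $a$, which we call the *delay*. If the geodesic starts at a point with first coordinate $t<-2$, then it reaches $\{t=0\}$ after length
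$$-t\langle q\rangle+D_\varphi(\ell). \tag{2}$$

Let $Q=[-1,1]\times[1,2]$.

**Theorem 2.1.** *Let $h$ be a smooth function on $\{q>0\}$, let $\epsilon>0$, and let $d_0\in\mathbb N$. For every sufficiently small $\sigma>0$ there are a smooth $\varphi$ supported in $[-2,-1]\times[-10,10]$, with $\|\varphi\|_{d_0}<\epsilon$, and a compact set $K\subset Q$, such that:*

*1) $\Psi_\varphi$ is defined on $Q$, and $\|\Psi_\varphi(\ell)-\ell\|\le1/100$ there.*

*2) $D_\varphi=\sigma h$ on $K$.*

*3) If $J\subset[1,2]$ is an interval and $\zeta:J\to[-1,1]$ is $C^1$ with $|\zeta'|\le1/2$, then $\{q\in J:(\zeta(q),q)\notin K\}$ has measure less than $\epsilon$.*

For the proof, fix a smooth function $\chi$ with compact support in $\{q>0\}$, equal to $1$ on $Q'=(-2,2)\times(1/2,3)$. We multiply the right hand sides of (1) by $\chi(z,q)$. This does not affect solutions which stay in $Q'$. Constants $C_d$ below depend only on $d$ and on fixed cutoff functions.

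Let $\Psi^t$ be the flow of the modified $(z,q)$ equations from time $-2$ to time $t$. In the rest of this section, $\Psi_\varphi$ denotes this flow at time $t=-1$, and
$$D_\varphi=\int_{-2}^{-1}H_t\circ\Psi^t\,dt,\qquad H_t(z,q)=\chi(z,q)\,tq^2\langle q\rangle\,\varphi_t(t,z+qt).$$

Define
$$\mathcal X\varphi(z,q)=\int\varphi(t,z+qt)\,dt,\qquad LG=-q^2\langle q\rangle\,\partial_q(qG).$$
Integrating $\frac{d}{dt}[t\varphi(t,z+qt)]=\varphi+t\varphi_t+tq\varphi_y$ gives the linear part of the delay:
$$\int H_t\,dt=\chi\,L\mathcal X\varphi. \tag{3}$$

### 2.2. One thin layer

The Fourier transform of $\mathcal X\varphi$ is supported in a double cone, so we cannot prescribe $\mathcal X\varphi$ freely. We therefore multiply the desired function by a rapidly oscillating factor which has mean zero but equals $1$ on most of the plane. This moves the spectrum into the cone.

**Lemma 2.2.** *Let $b\ge100$ and $t_*\in[-3/2,-1-6/b]$. Let $h$ be smooth and supported in $\operatorname{supp}\chi$, with $\|h\|_0\le b^{-72}$. There are a smooth $\varphi$ supported in $\{|t-t_*|\le6/b,\ |y|\le10\}$ and a smooth $h_+$ supported in $\operatorname{supp}\chi$ such that, for all $d$ and all $t\in[-2,-1]$:*

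*a) $\|\varphi\|_d\le C_db^{12d+48}\|h\|_0$ and $\|\Psi^t-id\|_1\le C_1b^{72}\|h\|_0$.*

*b) $|h_+|_{d,b^{12}}\le C_d\big(b^{-2d}|h|_{d,b^8}+b^{132}\|h\|_0^2\big)$.*

*c) $h=D_\varphi+h_+\circ\Psi_\varphi$ at every $(z,q)\in Q'$ with $\operatorname{dist}(b^{11}(z+t_*q),2\pi\mathbb Z)>1/b$.*

*Proof.* Put $N=b^{10}$, $\Lambda=b^{11}$, $M=b^{12}$ and $\eta=\|h\|_0$. Thus $M^6\eta\le1$.

**Step 1: Smoothing.** Define
$$G(z,q)=-\frac{\chi(z,q)}q\int_1^q\frac{h(z,p)}{p^2\langle p\rangle}\,dp .$$
Then $LG=h$ on $Q'$, and $\|G\|_d+\|\partial_qG\|_d\le C_d\|h\|_d$.

We normalise the Fourier transform by $G=\iint\widehat G(\xi,\omega)e^{i(\xi z+\omega q)}d\xi\,d\omega$. Fix a smooth even real function $\theta$, supported in the unit disc and equal to $1$ near $0$. Define $G_N$ by $\widehat{G_N}=\theta(\cdot/N)\widehat G$.

The standard estimate for this smoothing is $\|u-u_N\|_j\le C_dN^{j-d}\|u\|_d$ for $j\le d$. Applying it to $G$ and $\partial_qG$, and using $N\le M$, gives
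$$|\chi L(G-G_N)|_{d,M}\le C_dN^{-d}\|h\|_d\le C_db^{-2d}|h|_{d,b^8}. \tag{4}$$
Since $G$ is supported in a fixed compact set, we also have $\|\widehat{G_N}\|_d\le C_d\eta$.

**Step 2: Construction of $\varphi$.** Subtract a narrow periodic bump from the constant $1$ to obtain a smooth $2\pi$-periodic function $\psi$ of mean zero such that
$$\psi(u)=1\ \text{ if }\operatorname{dist}(u,2\pi\mathbb Z)>1/b,\qquad \|\psi\|_d\le C_db^{d+1}.$$
Write $\psi(u)=\sum_{n\ne0}c_ne^{inu}$. Then
$$\sum_n|n|^{d+1}|c_n|\le C\|\psi\|_{d+3}\le C_db^{d+4}.$$

Put $W(z,q)=G_N(z,q)\,\psi(\Lambda(z+t_*q))$. Its Fourier transform is
$$\widehat W(\xi,\omega)=\sum_{n\ne0}c_n\widehat{G_N}(\xi-n\Lambda,\ \omega-n\Lambda t_*).$$
On its support, $|\xi|\ge\Lambda/2$ and $|\omega-t_*\xi|\le3N$. Hence the real function
$$\varphi^0(t,y)=\int|\xi|\,\widehat W(\xi,t\xi)\,e^{i\xi y}\,d\xi$$
vanishes for $|t-t_*|>6/b$. The substitution $\omega=t\xi$ gives $\mathcal X\varphi^0=W$.

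In the $n$-th term, $\xi$ ranges over an interval of length $2N$ on which $|\xi|\le2|n|\Lambda$. Each derivative in $t$ or $y$ produces one factor $\xi$. Therefore
$$\|\varphi^0\|_d\le C_d\,\eta N\sum_n|c_n|(|n|\Lambda)^{d+1}\le C_dM^{d+4}\eta .$$

Let $\varphi$ be $\varphi^0$ times a fixed cutoff in $y$, equal to $1$ on $[-9,9]$ and supported in $[-10,10]$. The first estimate in a) follows. Lines in $Q'$ satisfy $|y|\le8$ in the strip, so $\mathcal X\varphi=W$ on $Q'$.

**Step 3: The flow.** By Step 2 and $M^4\eta\le1$, both $H_t$ and the vector field in $(z,q)$ have $|\cdot|_{d,M}$ norm at most $C_dM^5\eta$. In the rescaled variables $M(z,q)$, the vector field therefore has $C^d$ norm at most $C_dM^6\eta\le C_d$.

By Gronwall's inequality for the variational equations, the rescaled flow and its inverse differ from the identity by at most $C_dM^6\eta$ in $C^d$. This gives the second estimate in a). The chain rule and the mean value formula in the rescaled variables also give
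$$|u\circ\Psi_\varphi^{-1}|_{d,M}\le C_d|u|_{d,M},\qquad |H_t\circ\Psi^t-H_t|_{d,M}\le C_dM^6\eta\,|H_t|_{d+1,M}\le C_dM^{11}\eta^2. \tag{5}$$

**Step 4: The new error.** Define
$$h_+=\Big(\chi L(G-G_N)+\int_{-2}^{-1}(H_t-H_t\circ\Psi^t)\,dt\Big)\circ\Psi_\varphi^{-1}.$$
The flow fixes all points outside $\operatorname{supp}\chi$, so $h_+$ has the required support. Estimates (4) and (5) give b).

Near a point as in c), we have $\chi=1$ and $\mathcal X\varphi=W=G_N$. By (3), at that point
$$h_+\circ\Psi_\varphi=L(G-G_N)+LG_N-D_\varphi=h-D_\varphi .\qquad\square$$

### 2.3. Proof of Theorem 2.1

We correct each error in a new layer, where the metric is still Euclidean. Put
$$b_{n+1}=b_n^{3/2},\qquad t_n=-1-2^{-n-1}\qquad(n\ge0).$$
The number $b_0$ will be large. In particular, we require $6/b_n\le2^{-n-4}$ for all $n$. The layers $|t-t_n|\le6/b_n$ are then disjoint, ordered from left to right, and contained in the strip.

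Start with $h_0=\sigma\chi h$. Apply Lemma 2.2 to $(h_n,b_n,t_n)$ to obtain $\varphi_n$ and $h_{n+1}$. Put $E_n(d)=|h_n|_{d,b_n^8}$. Since $b_{n+1}^8=b_n^{12}$, part b) reads
$$E_{n+1}(d)\le C_d\big(b_n^{-2d}E_n(d)+b_n^{132}E_n(0)^2\big). \tag{6}$$

**The iteration continues indefinitely.** Let $p_0=300+12d_0$. Choose $b_0$ so that
$$C_{p_0}\big(b^{-3p_0}+b^{132-2p_0}\big)\le b^{-3p_0/2}\quad\text{for all }b\ge b_0 .$$
For all sufficiently small $\sigma$ we have $E_0(p_0)\le b_0^{-p_0}$. Induction using (6) gives $E_n(p_0)\le b_n^{-p_0}$. Thus the hypothesis of Lemma 2.2 holds at every step, and $\|\varphi_n\|_{d_0}\le C_{d_0}b_n^{-252}$.

**Smoothness.** Suppose that $E_n(0)=O(b_n^{-p})$ for an integer $p\ge300$. Put $u_n=b_n^{p+12}E_n(p)$. By (6),
$$u_{n+1}\le Cb_n^{6-3p/2}u_n+Cb_n^{150-p/2},$$
with $C$ independent of $n$. Hence $u_n$ is bounded, and $E_n(0)=O(b_n^{-p-12})$.

It follows that $E_n(0)=O(b_n^{-p})$ for every $p$. By part a), the series $\varphi=\sum\varphi_n$ converges in every $C^d$. For large $b_0$ we have $\|\varphi\|_{d_0}<\epsilon$.

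**Proof of 1).** Put $\Theta_0=id$ and $\Theta_{n+1}=\Psi_{\varphi_n}\circ\Theta_n$. By part a), for large $b_0$ all the $\Theta_n$, and the flows at intermediate times, are within $1/100$ of the identity in $C^1$. Solutions starting in $Q$ therefore stay in $Q'$ and describe true geodesics. This proves 1).

**Proof of 2).** Put $\pi_n(z,q)=z+t_nq$, and define the compact set
$$K=\big\{\ell\in Q:\ \operatorname{dist}\big(b_n^{11}\pi_n(\Theta_n\ell),2\pi\mathbb Z\big)\ge2/b_n\text{ for all }n\big\}.$$
For $\ell\in K$, part c) gives
$$\sigma h(\ell)=\sum_{i<n}D_{\varphi_i}(\Theta_i\ell)+h_n(\Theta_n\ell).$$
The last term tends to zero. The sum tends to $D_\varphi(\ell)$, because the geodesic crosses the layers in order.

**Proof of 3).** Since $-3/2\le t_n\le-1$ and $|\zeta'|\le1/2$, the derivative of $q\mapsto\pi_n(\Theta_n(\zeta(q),q))$ lies in $[-3,-1/4]$. After multiplication by $b_n^{11}$, the range of this function meets at most $b_n^{11}$ of the excluded intervals. Each has a preimage of length at most $16b_n^{-12}$. The total excluded measure is at most $16\sum_nb_n^{-1}$, which is less than $\epsilon$ for large $b_0$. $\square$

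## 3. Convergence to saddle points

We write points of $\mathbb R^k$ as $x=(t,y,u)$, with $u\in\mathbb R^{k-2}$. The Euclidean metric is denoted by $g_E$.

### 3.1. Almost Euclidean metrics

Let $\mathbb B$ be the open unit ball, and let $U$ be the unit cube
$$U=(-4,-3)\times(-\tfrac{11}2,-\tfrac92)\times(-\tfrac12,\tfrac12)^{k-2}.$$

**Lemma 3.1.** *There is $\rho=\rho(k)$ with the following property. Given $\epsilon>0$ and $d_0$, there are a smooth metric $g$, a smooth function $F$ and $\nu\in(0,1/10]$ such that:*

*1) Both $g-g_E$ and $F$ are supported in $B(0,\rho)$, and $\|g-g_E\|_{d_0}<\epsilon$.*

*2) The origin is a saddle point of $F$. On $U\cup\mathbb B$, we have $g=g_E$, and all eigenvalues of $\operatorname{Hess}F$ have absolute value at least $1$.*

*3) Let $m\in C^1(U\cup\mathbb B)$ with $\|m\|_1\le\nu$. Put*
$$w=|\operatorname{Hess}F+m\,Id|^{-1}\operatorname{grad}F,\qquad\Phi(x)=\exp_x(-w(x)).$$
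*For $x_0$ in a subset of $U$ of measure at least $1-\epsilon$, the points $\Phi^n(x_0)$, $n\ge1$, lie in $\mathbb B$ and converge to $0$. Every step has $\|w\|\le2\rho$ and satisfies Armijo's condition with $\gamma=1$.*

*Proof.* Apply Theorem 2.1 to $h(z,q)=\langle q\rangle z/q$, with a small $\epsilon_1\le\epsilon/5$ in place of $\epsilon$. We obtain $\sigma\le1$, $\varphi$ and $K$. Put $\lambda=1+1/\sigma$.

Fix a cutoff $\beta(u)$ equal to $1$ on $[-1,1]^{k-2}$, and define
$$g=dt^2+e^{2\beta(u)\varphi(t,y)}dy^2+\|du\|^2 .$$
Choose $F$, supported in a ball depending only on $k$, with
$$F=\tfrac12(\lambda t^2+y^2+\|u\|^2)\ \text{ near }\overline U,\qquad F=\tfrac12(-t^2+y^2+\|u\|^2)\ \text{ near }\overline{\mathbb B}.$$
Parts 1) and 2) hold if $\epsilon_1$ is small enough.

**The first step.** For $x\in U$,
$$w=\Big(\frac{\lambda t}{\lambda+m},\ \frac y{1+m},\ \frac u{1+m}\Big).$$
In the $(t,y)$ plane, the step starts along the line $(z,q)$ given by
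$$q=\frac{y(\lambda+m)}{\lambda t(1+m)},\qquad z=y-qt=\frac{ym(\lambda-1)}{\lambda(1+m)}. \tag{7}$$
In the Euclidean metric it would end at the $t$-coordinate
$$\frac{tm}{\lambda+m}=\frac{z}{(\lambda-1)q}=\frac{\sigma z}q .$$
So the $(t,y)$ component of $w$ has length
$$\Big(\frac{\sigma z}q-t\Big)\langle q\rangle=-t\langle q\rangle+\sigma h(z,q). \tag{8}$$
This identity holds whatever the value of $m$.

The geodesic stays in the region $\beta=1$, where $g$ is a product metric. Comparing (8) with (2), we see that if $(z,q)\in K$, then
$$\Phi(x)=\Big(0,\ \tilde z,\ \frac{mu}{1+m}\Big),\qquad|\tilde z-z|\le1/100 .$$
For small $\nu$, this point has norm less than $1/2$.

**The measure of the good set.** Fix $t$ and $u$. As $\nu\to0$, the curve $y\mapsto(z,q)$ in (7) tends uniformly in $C^1$ to $y\mapsto(0,y/t)$. Here $9/8\le y/t\le11/6$.

For small $\nu$, the curve is therefore a graph as in Theorem 2.1, part 3), and $|dq/dy|\ge1/5$. The values of $y$ with $(z,q)\notin K$ have measure at most $5\epsilon_1$. By Fubini's theorem, $(z,q)\in K$ on a subset of $U$ of measure at least $1-\epsilon$.

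**The later steps.** On $\mathbb B\cap\{t=0\}$ we have $w=x/(1+m)$ and $\Phi(x)=mx/(1+m)$. This set is invariant, and $\|\Phi(x)\|\le\|x\|/9$ on it.

**Armijo's condition.** On $U$ and on $\mathbb B\cap\{t=0\}$, we have $\|w\|\le\frac{10}9\|x\|$ and $\langle w,\operatorname{grad}F\rangle\le\frac{20}9F$. So Armijo's condition holds whenever $F(\Phi(x))\le\frac7{27}F(x)$. At the first step, $F(x)\ge10$ and $F(\Phi(x))\le1/8$. At later steps, $F(\Phi(x))\le F(x)/81$. $\square$

*Proof of Theorem 1.1.* Transport the model of Lemma 3.1 by a map $x\mapsto a+sx$. Multiply its metric by $s^2$ and its function by $c>0$. In the model coordinates, the operator $A_0$ becomes
$$A_0=cs^{-2}(\operatorname{Hess}F+m\,Id),\qquad m=\delta_0c^{\alpha-1}s^{2-\alpha}\|\operatorname{grad}F\|^\alpha. \tag{9}$$
The vector $w_0$ is the vector $w$ of the lemma, and its length along the orbits considered there is now at most $2\rho s$.

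Fix $s$ and a compact set of parameters. Since $\alpha>1$, for all small $c$ and all these parameters we have, on $U\cup\mathbb B$,
$$\|m\|_1\le\nu,\qquad \kappa c^{\alpha-1}s^{2-\alpha}\|\operatorname{grad}F\|^\alpha\le9/10 .$$
Both algorithms then select $j=0$. If $r>4\rho s$, both use $\gamma=1$ along the orbits in Lemma 3.1. They therefore follow those orbits to the saddle point.

**Proof of 1).** Modify $f_0$ so that it vanishes on a ball $O'$ relatively compact in $O$. Choose disjoint closed balls $\overline B(a_i,\rho s_i)\subset O'$, $i\ge2$, with $s_i\to0$. Put one model in each ball.

Given $d_0$ and $\epsilon'>0$, choose the $i$-th model so that the rescaled perturbation of the metric has $C^{d_0+i}$ norm at most $2^{-i}\epsilon'$. Then choose $c_i$ so small that:

- the rescaled function has $C^i$ norm at most $2^{-i}$;
- the preceding estimates hold whenever $1+1/i\le\alpha\le i$ and $\max_j|\delta_j|\le i$.

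Summing the perturbations gives a smooth metric $g$ with $\|g-g_0\|_{d_0}\le\epsilon'$, and a smooth function $f$. For any parameters and any admissible $r$, the $i$-th model gives the conclusion once $i$ is large.

**Proof of 2).** One model suffices, with first $s$ and then $c$ small. Suppose that $f_0$ is Morse. The critical points of $f$ are non-degenerate near the copies of $\overline U$ and $\overline{\mathbb B}$, and outside a compact subset of $O$. By the relative form of the density theorem for Morse functions, we can make $f$ Morse without changing it in these regions. $\square$

**Remarks.**

1) The variant with $|\operatorname{Hess}f|+\delta\|\operatorname{grad}f\|^\alpha Id$ in place of $|A_j|$, called Simplified BNQN in [10], takes the same steps along these orbits. Theorem 1.1 holds for it too.

2) Drawing new parameters from a fixed compact set at each iteration does not help. After the first step, the proof uses only $|m|\le1/10$.

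### 3.2. Open sets of initial points

We now use metrics $dt^2+dy^2/V(t)$. Along a unit speed geodesic, $p=\dot y/V$ is constant and $\dot t^2+p^2V=1$.

**Lemma 3.2.** *There is a smooth $V$, equal to $1$ for $t\le1/5$ and with $V'>0$ for $t>1/5$, with the following property. For all $p$ near $1/\sqrt2$, the geodesic leaving $\{t=0\}$ with $\dot t>0$ and momentum $p$ returns to $\{t=0\}$ after length exactly $1/p$.*

*Proof.* Let $\xi$ be the inverse of $V$ on $t>1/5$. The return length is $\frac2pI(p^{-2})$, where
$$I(E)=\frac1{5\sqrt{E-1}}+\int_1^E\frac{\xi'(v)}{\sqrt{E-v}}\,dv .$$
We need $I=1/2$ near $E=2$.

Start with any profile $V_0$ of the stated shape which is affine for large $t$. Its function $I_0$ is smooth for $E>1$. By rescaling the variable $t-1/5$, arrange that $I_0(2)=1/2$.

Let $\theta$ be a cutoff supported in $[-1,1]$ and equal to $1$ near $0$. For small $\eta>0$, put
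$$a(E)=\theta\Big(\frac{E-2}\eta\Big)\Big(\frac12-I_0(E)\Big),\qquad b(v)=\frac1\pi\int_1^v\frac{a'(E)}{\sqrt{v-E}}\,dE .$$
The derivative $a'$ is bounded independently of $\eta$. Hence $b$ is smooth, vanishes for $v\le2-\eta$, and satisfies $|b|\le C\sqrt\eta$. Fubini's theorem gives Abel's formula
$$\int_1^E\frac{b(v)}{\sqrt{E-v}}\,dv=a(E).$$
For small $\eta$, the function $\xi(v)=\xi_0(v)+\int_1^vb$ has positive derivative and tends to infinity. Its inverse is the required profile. $\square$

*Proof of Theorem 1.2.* Take the product of this surface with $\mathbb R^{k-2}$. For each sign, put
$$x_\pm=(\pm\tfrac1{10},0,0),\qquad F=\mp\tfrac12t^2-y\ \text{ near }x_\pm,\qquad m_+=\tfrac{10}9,\quad m_-=-\tfrac{10}{11}.$$

**The first step.** For $(x,m)$ near $(x_\pm,m_\pm)$, the matrix $\operatorname{Hess}F+m\,Id$ is invertible. For both signs, the step is
$$v=-|\operatorname{Hess}F+m\,Id|^{-1}\operatorname{grad}F=\Big(\frac t{|m|-1},\ \frac1{|m|},\ 0\Big).$$
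Its slope $q=(|m|-1)/(|m|t)$ is near $1$, its first component is $1/q-t>0$, and its momentum is $p=q/\langle q\rangle$. Thus
$$\|v\|=\Big(\frac1q-t\Big)\langle q\rangle=\frac1p-\frac t{\sqrt{1-p^2}}=:T(p)<2 .$$
By Lemma 3.2, $\exp_x(v)$ lies on $\{t=0\}$.

Let $x^*=(0,y^*,0)$ be the landing point for $(x_\pm,m_\pm)$. The metric is Euclidean near $x^*$. Define
$$F=\tfrac12\big(-t^2+(y-y^*)^2+\|u\|^2\big)$$
there. As in Lemma 3.1, nearby points of $\{t=0\}$ converge to $x^*$ under full steps with $|m|\le1/10$.

It remains to make the first step shorter than half the injectivity radius, and to treat all parameters together.

**No conjugate points.** Consider the geodesics of the surface issuing from $x_\pm$, indexed by $p$. Let $T_\tau(p)$ be the length up to a transversal crossing of $\{t=\tau\}$. If that crossing is conjugate to $x_\pm$, differentiating the crossing condition gives $T_\tau'(p)=0$.

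Before the turning point,
$$T_\tau(p)=\int_{\pm1/10}^\tau(1-p^2V)^{-1/2}dt,$$
which has positive derivative. After the turning point, for $\tau\ge0$,
$$T_\tau(p)=T(p)-\int_0^\tau(1-p^2V)^{-1/2}dt .$$
At $p=1/\sqrt2$ this has derivative at most $T'(p)=-2\mp1/5<0$.

At the turning point, the normal component of the Killing field $\partial_y$ vanishes. This component is a Jacobi field which does not vanish at $x_\pm$. On a surface, normal Jacobi fields with a common zero are proportional, so the turning point is not conjugate to $x_\pm$ either. Taking the product with $\mathbb R^{k-2}$ creates no conjugate points.

**Enlarging the injectivity radius.** The geodesic from $x_\pm$ to $x^*$ is embedded, since $y$ increases along it. So $\exp_{x_\pm}$ is a diffeomorphism on a neighbourhood of the corresponding segment in $T_{x_\pm}X=\mathbb R^k$. Take a cutoff $0\le\beta\le1$ compactly supported in that neighbourhood and equal to $1$ near the segment. Put
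$$g_\pm=\beta\,\exp_{x_\pm}^*g+(1-\beta)g_E,$$
where $g$ is the product metric.

By Gauss' lemma, $(g_\pm)_v(v,\cdot)=\langle v,\cdot\rangle$ for all $v$. Hence $\|v\|$ has the unit gradient $v/\|v\|$ for $g_\pm$, and the rays from $0$ are unit speed geodesics. The exponential map of $g_\pm$ at $0$ is therefore the identity.

The metric $g_\pm$ is Euclidean outside a compact set, and it is isometric to $g$ near the segment. We call a ball about $0$ of radius at least $10$, containing that compact set in its interior, a *block*. In any manifold containing a block, the injectivity radius at its centre is at least $10$. By continuity [10, Proposition 2.1], it exceeds $4$ nearby. So NQN takes the full first step. It also takes full steps sufficiently near $x^*$.

**All parameters.** Given $\alpha>1$ and $\delta_0\ne0$, use the block with the sign of $\delta_0$. Choose $c>0$ such that
$$\delta_0c^{\alpha-1}\|\operatorname{grad}F(x_\pm)\|^\alpha=m_\pm .$$
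By (9) with $s=1$, NQN for $cF$ converges to $x^*$ from a neighbourhood of the centre. The same block and the same $c$ work for all nearby $(\alpha,\delta_0)$.

Countably many such parameter neighbourhoods cover $\{\alpha>1,\ \delta_0\ne0\}$. Place the corresponding blocks disjointly in $\mathbb R^k$, tending to infinity, and use $g_E$ elsewhere. There are only two kinds of block, so the metric is uniformly equivalent to $g_E$ and hence complete.

The function is prescribed on two small closed balls in each block, and additive constants on these balls do not affect NQN. Choose the constants and a smooth extension so that $f(x)\ge\|x\|^2$. A bounded perturbation away from the prescribed balls makes $f$ Morse. $\square$

## 4. Avoidance of saddle points with a random matrix field

*Proof of Theorem 1.3.* Let $\Phi$ be the iteration map of either modified algorithm. At each non-critical point it agrees with one of countably many maps
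$$\Phi_{j,\gamma}(x)=R_x(-\gamma w_j(x)).$$
Each of these is $C^1$ on the open set where it is defined.

**The global half.** Fix $j$, $\gamma$ and a non-critical point $x$. Work in a local orthonormal frame. An affine matrix function on $\mathbb R^N$ has arbitrary value and derivative at $x$. So the linear map $B\mapsto(P_B(x),dP_B(x))$ is onto
$$\operatorname{Sym}(k)\times\operatorname{Hom}(T_xX,\operatorname{Sym}(k)).$$

For almost every value of $P_B(x)$, the matrix $A_j$ is invertible and $\operatorname{grad}f(x)$ is a cyclic vector for it. In that case $\operatorname{grad}f(x)$ has a non-zero component along every eigenvector. Varying the eigenvalues shows that $A\mapsto|A|^{-1}\operatorname{grad}f(x)$ has surjective derivative at $A_j$.

Fix such a value of $P_B(x)$ for which $\Phi_{j,\gamma}(x)$ is defined. Then $dw_j(x)$ is a surjective affine function of $dP_B(x)$. Since $R_x$ is a diffeomorphism, so is $d\Phi_{j,\gamma}(x)$. It is therefore invertible for almost every value of $dP_B(x)$.

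By Fubini's theorem, for almost every $B$, every $\Phi_{j,\gamma}$ has invertible derivative almost everywhere on its domain. The inverse function theorem then shows that preimages of null sets under $\Phi$ are null.

**The local half.** This is the usual argument. Use normal coordinates at a saddle point, with Hessian $H$. Near it, $j=0$, the field $w_0$ is $C^1$, and $dw_0(0)=|H|^{-1}H$. Hence $d\Phi_{0,1}(0)$ is $0$ on the positive subspace $V^+$ of $H$, and is $2\,Id$ on the negative subspace $V^-$. Moreover,
$$f(\Phi_{0,1}(x))-f(x)\le-\tfrac12\langle|H|x,x\rangle+o(\|x\|^2),\qquad\langle w_0,\operatorname{grad}f\rangle=\langle|H|x,x\rangle+o(\|x\|^2).$$
So both algorithms use $\gamma=1$ near the saddle point.

Use the maximum norm on $V^+\oplus V^-$. Choose a neighbourhood on which $\Phi-d\Phi(0)$ has Lipschitz constant at most $1/4$. Suppose that the difference of two points has a larger $V^-$ component than $V^+$ component. The same is then true of their images, and the $V^-$ component grows by a factor of at least $7/4$.

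The points whose orbits remain in this neighbourhood therefore lie in a Lipschitz graph over $V^+$, which is null. Saddle points are isolated critical points, so there are at most countably many. Every orbit converging to one eventually enters one of these null sets, and the global half completes the proof. $\square$

**Remark.** Both counterexamples use a flat open set, and both use the full first trial step $\gamma=1$ prescribed in [10]. We do not know whether counterexamples exist on surfaces with nowhere vanishing curvature. Nor do we know whether a random first trial step restores avoidance for the exponential map on all manifolds.
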